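\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Fr}{\mathcal{F}}
\newcommand{\To}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Rational storage functions and polynomial port-Hamiltonian
realizations of passive descriptor systems on basic semialgebraic
parameter sets}
\author{Claude}
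\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study descriptor systems whose matrices are rational in finitely many
parameters. The parameters range over a basic closed semialgebraic set with
nonempty interior, such as a box, a polytope or an ellipsoid. We prove that a
family of regular passive systems has a storage function that is rational in
the parameters and a port-Hamiltonian descriptor realization that is
polynomial in them. Both are valid outside a proper algebraic subset and have
coefficients in the field of the data. Neither controllability nor
observability is assumed. For strict Kalman-Yakubovich-Popov inequalities with
polynomial data we obtain rational solutions without any exceptional set. In
both cases the degree is bounded in terms of the sizes and degrees of the data,
independently of the passivity margin. The bound is computable but very large
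in general, and it is polynomial for strict inequalities on a compact interval.
Conversely, let a semialgebraic set be the closure of its interior. If all
passive families on it have rational storage functions, then it is basic up to
a proper algebraic subset.
\end{abstract}

\noindent\textit{Keywords:} port-Hamiltonian systems, descriptor systems,
passivity, Kalman-Yakubovich-Popov inequality, parameter-dependent storage
functions, Positivstellensatz

\medskip
\noindent\textit{MSC 2020:} 93C05, 93D09 (primary), 34A09, 14P10, 15A39
(secondary)

\section{Introduction}

Physical models depend on masses, resistances, dimensions and operating
points. Energy based modeling therefore has to deal with families of
\emph{linear time-invariant descriptor systems}
\begin{align}\label{eq:sys}
\begin{split}
\tfrac{d}{dt}E(\theta)x(t)&=A(\theta)x(t)+B(\theta)u(t),\\
y(t)&=C(\theta)x(t)+D(\theta)u(t),
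\end{split}
\end{align}
with $x(t)\in\R^n$, $u(t),y(t)\in\R^m$ and a constant parameter
$\theta\in\Theta\subseteq\R^d$. We write $\Sigma=(E,A,B,C,D)$ for the family
and $\Sigma(\theta)$ for its members. A member is \emph{regular} if
$\det(sE(\theta)-A(\theta))$ is not the zero polynomial.

The following notation is used. We fix a subfield $\F\subseteq\R$ that contains
the coefficients of the data, for instance $\R$ or $\mathbb{Q}$, and we put
$K=\F(\theta)$. A matrix over $K$ has \emph{degree} at most $N$ if it equals
$X/q$ with a polynomial matrix $X$ and a polynomial $q$ of degrees at most $N$.
A statement holds for \emph{almost all} $\theta\in\Theta$ if it holds outside
the zero set of a nonzero polynomial. We call $\Theta$ \emph{basic} if it has
nonempty interior and
\begin{equation}\label{eq:basic}
\Theta=\{\theta\in\R^d\mid g_1(\theta)\ge0,\dots,g_r(\theta)\ge0\},
\qquad g_i\in\F[\theta]\setminus\{0\}.
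\end{equation}
This includes $\R^d$, and for $d=0$ it includes the case of a single system.
The letter $\delta$ denotes a common bound for the degrees of the $g_i$ and of
the given matrices. For a rational matrix $V(s)$ we put $V^\sim(s)=V(-s)^\top$.

For a single system we consider the following properties.
\begin{itemize}
\item[(pH)] It is \emph{port-Hamiltonian}: there are $Q$ and $M$ with
$E^\top Q=Q^\top E\ge0$ and
\[
\begin{bmatrix}A&B\\-C&-D\end{bmatrix}=M\begin{bmatrix}Q&0\\0&I\end{bmatrix},
\qquad M+M^\top\le0 .
\]
\item[(KYP)] There is $Q$ with $E^\top Q=Q^\top E\ge0$ and
\begin{equation}\label{eq:kyp}
\begin{bmatrix}-A^\top Q-Q^\top A&C^\top-Q^\top B\\
C-B^\top Q&D+D^\top\end{bmatrix}\ge0 .
\end{equation}
\item[(Pa)] It is \emph{passive}: some \emph{storage function}
$\mathcal S(x)=\frac12x^\top Q^\top Ex$ satisfies $\mathcal S(x)\ge0$ and
$\frac{d}{dt}\mathcal S(x)\le u^\top y$ along all smooth solutions.
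\item[(PR)] It is \emph{positive real}: $Z(s)=C(sE-A)^{-1}B+D$ is analytic with
$Z(s)+Z(s)^H\ge0$ in the open right half-plane.
\end{itemize}
We also need two forms of \emph{strict passivity}, both for $E=I$.
\begin{itemize}
\item[(SPa)] The inequality \eqref{eq:kyp} holds strictly for some
$Q=Q^\top>0$.
\item[(SPa$_0$)] $D=0$, $B$ has full column rank, and some $Q=Q^\top>0$
satisfies $QB=C^\top$ and $A^\top Q+QA<0$.
\end{itemize}

Cherifi, Gernandt and Hinsen \cite{CGH} established the chain
\[
\text{(pH)}\ \Longrightarrow\ \text{(KYP)}\ \Longrightarrow\
\text{(Pa)}\ \Longrightarrow\ \text{(PR)}
\]
for regular descriptor systems and examined when it can be reversed. Applied to
a family, such results give one matrix $Q$ for each $\theta$, but no formula in
$\theta$. The canonical choices, the available storage and the required supply,
come from spectral factorizations and are algebraic functions of $\theta$ in
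general. Under strict passivity on a compact set one can resort to polynomial
approximation, but the degree then depends on the passivity margin. This leaves
three questions.
\begin{itemize}
\item[(Q1)] Does a passive family have a rational storage function and a
polynomial pH realization?
\item[(Q2)] When can poles be avoided, with a degree that does not depend on
the margin?
\item[(Q3)] Which parameter sets allow this?
\end{itemize}

Theorem~\ref{thm:main} answers (Q1) affirmatively for regular systems on basic
sets, with an a priori degree bound. The conclusion holds for almost all
$\theta$, and there is no assumption on controllability, observability, the
index or the feedthrough. For $d=0$ it says that a regular passive system with
rational entries has a storage function with rational coefficients. Regularity
cannot be dropped.

Concerning (Q2), Theorem~\ref{thm:strict} shows that a strict KYP inequality
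with polynomial data, solvable at every point of a basic set, has a rational
solution without poles there. Its degree is bounded by a function of the sizes
and degrees of the data. The supply rate is arbitrary, so the bounded real
inequality and the discrete-time inequalities are included. For polynomial
solutions no such bound exists.

The answer to (Q3) is geometric. Among semialgebraic sets that are the closure
of their interior, both the existence of rational storage functions and the
degree bound characterize the sets that are basic up to a proper algebraic
subset (Theorem~\ref{thm:converse}). Both fail on an L-shaped union of two
rectangles. Figure~\ref{fig:overview} collects the results.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|p{4.3cm}|p{4.6cm}|l|}
\hline
Assumption & Rational storage function & Reference\\
\hline
$\Theta$ basic, regular, (Pa) & for almost all $\theta$, bounded degree
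& Thm.~\ref{thm:main}\\
$\Theta$ basic, (SPa) or (SPa$_0$) & for all $\theta$, bounded degree
& Cor.~\ref{cor:strict}\\
$\Theta=[-1,1]$, $E=I$, controllable, (Pa) & for all $\theta$, polynomial
degree bound (over $\R$) & Prop.~\ref{prop:one}\\
\hline
pencil not regular & may not exist & Ex.~\ref{ex:singular}\\
$d=2$, controllable, (Pa) & may not extend to all $\theta$
& Ex.~\ref{ex:motzkin}\\
$\Theta$ not generically basic & may not exist & Thm.~\ref{thm:converse}\\
\hline
\end{tabular}
\caption{Overview for polynomial families. The positive results are in the
upper part and their limits in the lower part.}
\label{fig:overview}
\end{figure}

Section~\ref{sec:known} reviews earlier work and prepares the certificates of
positivity that we need. Sections~\ref{sec:Q1}, \ref{sec:Q2} and~\ref{sec:Q3}
treat (Q1), (Q2) and (Q3) in turn. Until Section~\ref{sec:Q3}, the set $\Theta$
is basic.

\section{Literature review and certificates of positivity}\label{sec:known}

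The following work is closest to ours.
\begin{itemize}
\item[(i)] For a single regular system, (Pa) implies (PR), and the converse
holds under behavioral controllability \cite[Corollary~2.7]{CGH}. Chu and
Mehrmann \cite{ChuM} characterize (pH) for completely controllable and
observable systems and construct pH realizations. Hughes \cite{Hug}
characterizes passivity without controllability or observability.
Parameter-dependent pH models are used in model reduction \cite{SchS}.
\item[(ii)] Bliman \cite{Bli} proved that a strict linear matrix inequality
which depends continuously on a parameter in a compact set, and is solvable
for each value, has a polynomial solution. The proof is by approximation and
gives no degree bound. See \cite{Sche} for the resulting relaxations. For
asymptotic stability a bound follows from the linearity of the Lyapunov
equation, see e.g.\ \cite{ZTI}. We know of no earlier bound for passivity or
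$H_\infty$ performance that is independent of the margin.
\item[(iii)] A feasible linear matrix inequality with rational data need not
have a rational solution. This happens even for Gram matrices of polynomials in
several variables \cite{Schei}.
\item[(iv)] Sums of squares appear in multivariable network synthesis
\cite{Kog}. Pillai and Willems \cite{PilW} used the solution of Hilbert's 17th
problem to construct storage functions that depend on hidden variables. Willems
\cite{Wil} discussed such variables for uncontrollable systems. Our proofs also
start with hidden variables and then remove them by a Schur complement. This
step is an analog of Cassels' theorem that a polynomial which is a sum of
squares in $K(s)$ is one in $K[s]$ \cite{Cas}. For controllable systems, the
existence statement in Proposition~\ref{prop:core} is close to the matrix
versions of that theorem, see \cite{Tig}.
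\end{itemize}

Our main external tool is the Positivstellensatz of Krivine and Stengle
\cite{Ste} with the degree bounds of Lombardi, Perrucci and Roy \cite{LPR}. Let
$\kappa$ be a further variable. Let $\Cc$ be the set of finite sums of terms
$c\,p^2\pi$, where $0<c\in\F$, $p\in\F[\theta,\kappa]$, and $\pi$ is a product
of some of the polynomials $g_1,\dots,g_r,\kappa,1-\kappa$.

\begin{proposition}[\cite{Ste,LPR}]\label{prop:psatz}
Let $f\in\F[\theta,\kappa]$. If $f\ge0$ on $\Theta\times[0,1]$, then
$t_1f=f^{2k}+t_2$ for some $k\ge0$ and $t_1,t_2\in\Cc$. If $f>0$ on this set,
then $t_1f=1+t_2$ for some $t_1,t_2\in\Cc$. The degrees of all terms are
bounded by a computable function of $d,r,\delta$ and $\deg f$.
\end{proposition}

By Carath\'eodory's theorem the number of terms is then bounded too. The bound
in \cite{LPR} is a tower of five exponentials.

We transfer this to the frequency domain. Let
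$\Pc=\F[\theta,(1+s)^{-1},(1-s)^{-1}]$ and $\kappa=(1-s^2)^{-1}$. The elements
of $\Pc$ that are even in $s$ are the polynomials in $\theta$ and $\kappa$, and
$\kappa$ maps $i\R\cup\{\infty\}$ onto $[0,1]$. A \emph{weight} is a product of
a positive element of $\F$ and of powers of the $g_i$. Let $\Cc_k$ be the set
of finite sums $\sum_jc_jw_j^\sim w_j$ with weights $c_j$ and rows
$w_j\in\Pc^{1\times k}$. Both $\kappa$ and $1-\kappa$ have the form $w^\sim w$,
with $w=1/(1+s)$ and $w=s/(1+s)$. Hence $\Cc\subseteq\Cc_1$. Moreover,
$\Cc_1\Cc_k\subseteq\Cc_k$.

The next lemma is a para-Hermitian form of the matrix Positivstellensatz
\cite{Cim}. The reduction to scalars follows Hillar and Nie \cite{HilN}.

\begin{lemma}\label{lem:cert}
Let $\Phi=\Phi^\sim\in\Pc^{k\times k}$ and
$\Omega=\Theta\times(i\R\cup\{\infty\})$.
\begin{itemize}
\item[\rm(a)] If $\Phi(\theta,\cdot)\ge0$ on $i\R$ for almost all
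$\theta\in\Theta$, then $\sigma^2\Phi\in\Cc_k$ for some nonzero even
$\sigma\in\Pc$.
\item[\rm(b)] If $\Phi>0$ on $\Omega$, then $\sigma$ can be chosen without
zeros on $\Omega$.
\item[\rm(c)] If $\Phi>I$ on $\Omega$, then $\sigma^2\Phi\in I+\Cc_k$ for some
even $\sigma\in\Pc$ without zeros on $\Omega$.
\end{itemize}
The degrees and the number of terms are bounded by a computable function of
$k,d,r,\delta$ and the degree of $\Phi$.
\end{lemma}

\begin{proof}
\underline{\em Step 1:} Let $k=1$ and $\Phi\neq0$. Put $g=g_1\cdots g_r$. In
case (a), continuity gives $\Phi\ge0$ wherever all $g_i$ are positive. Thus
$f=g^2\Phi$ is nonnegative on $\Theta\times[0,1]$.
Proposition~\ref{prop:psatz} gives $t_1f=f^{2j}+t_2$. The right-hand side is
positive on an open set, so $t_1\ne0$, and $\sigma=t_1g$ works. In case (b) we
have $t_1\Phi=1+t_2$, and $\sigma=t_1$ works.

\underline{\em Step 2:} Let $\Phi$ have rank $\rho$ over $K(s)$ and write
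$\sum_ie_i\tau^i=\tau^{\rho+1-k}\det(\tau I+\Phi)$. The $e_i$ are even elements
of $\Pc$. At a point where $\Phi$ is positive semidefinite of rank $\rho$, we
have $e_0=0$, $e_1,\dots,e_{\rho+1}>0$ and $\sum_ie_i(-\Phi)^i=0$. Such points
are Zariski dense, so the last equation is an identity. With
$O=\sum_{i\text{ odd}}e_i\Phi^{i-1}$ it reads
$\Phi O=\sum_{j\text{ even}}e_j\Phi^j$. Multiplication by $O(\adj O)^2$ gives
\[
(\det O)^2\,\Phi=\sum_{i\text{ odd},\ j\text{ even}}
e_ie_j\bigl(\Phi^{(i+j-1)/2}\adj O\bigr)^2 .
\]
Each matrix $V$ that is squared here satisfies $V=V^\sim$, so $V^2\in\Cc_k$.
Step~1 gives $\sigma_i$ with $\sigma_i^2e_i\in\Cc_1$. Since $O\ge e_1I$ at the
points above, $\sigma=\sigma_1\cdots\sigma_{\rho+1}\det O$ proves (a) and (b).

\underline{\em Step 3:} In case (c), part (b) gives $\sigma_0$ without zeros on
$\Omega$ such that $\sigma_0^2(\Phi-I)\in\Cc_k$. Choose $t_1,t_2\in\Cc$ with
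$\sigma:=t_1\sigma_0^2=1+t_2$. Then
$\sigma\Phi=\sigma I+t_1\sigma_0^2(\Phi-I)\in I+\Cc_k$. This is preserved by
one more multiplication with $1+t_2$.
\end{proof}

\section{When does (Pa) imply a polynomial pH realization?}\label{sec:Q1}

We use the calculus of quadratic differential forms \cite{WilT} in algebraic
language, so that it applies over $L=K$ as well as over $L=\R$.

The \emph{module} $\M$ of a descriptor system over $L$ is the $L[s]$-module
generated by the entries of $x$ and $u$, subject to $sEx=Ax+Bu$. We put
$y=Cx+Du\in\M^m$. For $L=\R$, the smooth solutions are the module homomorphisms
$\M\to C^\infty(\R)$, where $s$ acts as $\frac d{dt}$.

For any $L[s]$-module, $\Sym^2$ denotes the symmetric square over $L$. On it we
define
\[
\partial(ab)=(sa)b+a(sb).
\]
Writing $\equiv$ for congruence modulo the range of $\partial$, we have
\begin{equation}\label{eq:parts}
(fa)b\equiv a(f^\sim b),\qquad f\in L[s].
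\end{equation}
A \emph{dissipation form} is a finite sum $\sum_jc_jv_j^2$, where the $c_j$ are
weights if $L=K$ and positive numbers if $L=\R$. Weights are positive on an
open subset of $\Theta$. Hence
\begin{equation}\label{eq:aniso}
\textstyle\sum_jc_j\lambda_j^2=0,\ \lambda_j\in L
\quad\Longrightarrow\quad\lambda_j=0\text{ for all }j.
\end{equation}

Let $\Fr\subseteq L(s)^{1\times m}$ be a finitely generated $L[s]$-module of
rank $m$. The \emph{symbol} is the linear map on $\Sym^2\Fr$ given by
$ab\mapsto\frac12(a^\sim b+b^\sim a)$. In a basis of $\Fr$, an element of
$\Sym^2\Fr$ is a polynomial matrix $\Psi(\zeta,\eta)=\Psi(\eta,\zeta)^\top$,
and $\partial$ is multiplication by $\zeta+\eta$. Its symbol vanishes if and
only if $\Psi(-s,s)=0$. Therefore
\begin{equation}\label{eq:symbol}
\text{an element of $\Sym^2\Fr$ lies in $\partial\Sym^2\Fr$ if and only if its
symbol is zero.}
\end{equation}

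Apart from Lemma~\ref{lem:cert}, all constructions over $K$ in this section use
only Gaussian elimination over $K$ and the Euclidean algorithm in $K[s]$. The
number of arithmetic operations and zero tests in $K$ is bounded in terms of
the sizes and the degrees in $s$ of their input. This has two consequences.
First, computable bounds for the degrees in $\theta$ carry over from the input
to the output. Second, the constructions commute with evaluation at almost all
$\theta$, namely wherever the finitely many nonzero elements of $K$ that occur
are finite and nonzero.

The first lemma is a version of the fact that storage functions are functions
of the state \cite{TreW}.

\begin{lemma}\label{lem:state}
Let $\X\subseteq\W\subseteq\M$ be the $L$-spans of the entries of $Ex$ and of
$(x,u)$. Extend a basis $\xi$ of $\X$ by $v_1,\dots,v_p$ to a basis of $\W$.
\begin{itemize}
\item[\rm(a)] The entries of $\xi$ and the elements $s^kv_j$, $k\ge0$, form an
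$L$-basis of $\M$.
\item[\rm(b)] If $\psi\in\Sym^2\W$, $S\in\Sym^2\M$ and $\psi-\partial S$ is a
dissipation form, then $S\in\Sym^2\X$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $s\X\subseteq\W$, we have $s\xi=A'\xi+B'v$ for some $A',B'$. The module
of this standard system has the stated basis and maps onto $\M$. It contains a
copy of $\W$, in which $x$ and $u$ satisfy $sEx=Ax+Bu$. This defines an inverse
map and proves (a).

Suppose that $S$ involves some $s^kv_j$, and take $k$ maximal. Then
$\psi-\partial S$ involves $s^{k+1}v_j$, but not its square. By
\eqref{eq:aniso}, this is impossible for a dissipation form.
\end{proof}

For $L=\R$, part (a) shows that finitely many basis elements take arbitrary
values at $t=0$ along suitable smooth solutions. So a storage function defines
$S=2\mathcal S\in\Sym^2\M$ such that $S$ and $2u^\top y-\partial S$ are sums of
squares.

The next lemma removes hidden variables. In its case (a) the hidden variables
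may be unstable, and $P$ may be indefinite.

\begin{lemma}\label{lem:elim}
Let $\M\subseteq\M'$ be $L[s]$-modules with $\dim_L\M'/\M<\infty$. Let
$\psi\in\Sym^2\M$ satisfy
\begin{equation}\label{eq:hidden}
\textstyle\psi=\partial P+\sum_jc_jw_j^2
\end{equation}
with $P\in\Sym^2\M'$ and a dissipation form in $\Sym^2\M'$. Assume that
\begin{itemize}
\item[\rm(a)] the $w_j$ generate the module $\M'/\M$, or
\item[\rm(b)] $L=\R$ and $P$ is a sum of squares.
\end{itemize}
Then there is a vector space decomposition $\M'=\M\oplus\mathcal Z$ such that
$P=S+P_2$ with $S\in\Sym^2\M$ and $P_2\in\Sym^2\mathcal Z$, and
$\psi-\partial S$ is a dissipation form in $\Sym^2\M$. In case {\rm(b)}, $S$ is
a sum of squares.
\end{lemma}

\begin{proof}
\underline{\em Step 1:} Assume (a) and denote classes in $\mathcal N=\M'/\M$ by
bars. Then $\partial\bar P=-\sum_jc_j\bar w_j^2$. Write
$\bar P=\sum_i\lambda_ib_i^2$ with $\lambda_i\ne0$ and linearly independent
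$b_i$, and let $\mathcal U$ be the span of the $b_i$.

Each term of $\partial\bar P=2\sum_i\lambda_ib_i(sb_i)$ has a factor in
$\mathcal U$. Reducing modulo $\mathcal U$ and using \eqref{eq:aniso}, we find
$\bar w_j\in\mathcal U$ for all $j$. Thus
$\partial\bar P\in\Sym^2\mathcal U$, which gives
$\sum_i\lambda_ib_i\otimes sb_i=0$ in
$\mathcal U\otimes(\mathcal N/\mathcal U)$. Hence
$s\mathcal U\subseteq\mathcal U$, and (a) yields $\mathcal U=\mathcal N$.

Consequently, if $z$ is a basis of any complement of $\M$, then
$P=z^\top Hz+2z^\top b+P_0$ with an invertible symmetric $H$, a vector $b$ over
$\M$ and $P_0\in\Sym^2\M$. Completing the square gives the decomposition, with
$\mathcal Z$ spanned by the entries of $z+H^{-1}b$.

\underline{\em Step 2:} Assume (b) and write $P=\sum_ib_i^2$. After an
orthogonal transformation of the tuple $(b_i)$, those $b_i$ that are not in
$\M$ are linearly independent modulo $\M$. Choose a complement $\mathcal Z$
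that contains them.

\underline{\em Step 3:} Let $\pi$ be the projection onto $\M$ along
$\mathcal Z$, and apply it to both factors in \eqref{eq:hidden}. It fixes
$\psi$ and $\partial S$. It annihilates $\partial P_2$, because each term of
$\partial P_2$ has a factor in $\mathcal Z$. Hence
$\psi=\partial S+\sum_jc_j\pi(w_j)^2$.
\end{proof}

We can now pass from pointwise solutions to a solution over $K$, for standard
systems and an arbitrary supply rate.

\begin{proposition}\label{prop:core}
Let $A$, $B$ and $\Pi=\Pi^\top$ be matrices over $K$, and let $\M$ be the
module of $\dot x=Ax+Bu$. Assume that the torsion submodule of $\M$ is
annihilated by some nonzero $h\in K[s]$ that is coprime to $h^\sim$. Suppose
that
\begin{equation}\label{eq:gkyp}
\Pi-\begin{bmatrix}A^\top Q+QA&QB\\B^\top Q&0\end{bmatrix}\ge0
\end{equation}
has a real symmetric solution for almost all $\theta\in\Theta$. Then there is
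$Q=Q^\top\in K^{n\times n}$ such that $\psi-\partial(x^\top Qx)$ is a
dissipation form, where $\psi$ is the quadratic form in $(x,u)$ given by $\Pi$.
In particular, $Q(\theta)$ solves \eqref{eq:gkyp} for almost all
$\theta\in\Theta$.
\end{proposition}

\begin{proof}
\underline{\em Step 1:} Write $\M=\Fr\oplus\To$, where $\To$ is the torsion
submodule and $\Fr$ is free. Accordingly $\psi=\psi_1+\psi_2+\psi_3$ in
\[
\Sym^2\M=\Sym^2\Fr\oplus(\Fr\otimes\To)\oplus\Sym^2\To,
\]
and $\partial$ preserves the three summands. A basis $\ell_1,\dots,\ell_m$
identifies $\Fr$ with $K[s]^{1\times m}$. Let $\Phi$ be the symbol of $\psi_1$.
The intersection of $\Fr$ with the $K(s)$-row space of $\Phi$ is a direct
summand of $\Fr$. So we may choose the basis such that
$\ell_1,\dots,\ell_\rho$ span this row space. Then $\Phi_{ii}=0$ for $i>\rho$.

By \eqref{eq:parts}, $\psi_2\equiv\sum_i\ell_it_i$ with $t_i\in\To$. The $t_i$
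are unique, because the map $\Fr\otimes\To\to\To^m$ that sends $(f\ell_i)t$ to
$f^\sim t$ in position $i$ vanishes on the range of $\partial$.

\underline{\em Step 2:} For almost all $\theta\in\Theta$, the hypothesis gives
$\psi(\theta)\equiv\sum_j(a_j+\tau_j)^2$ with $a_j$ in the free part and
$\tau_j$ in the torsion part. The first component yields
$\Phi(\theta)=\sum_ja_j^\sim a_j$. Hence $\Phi(\theta)\ge0$ on $i\R$, and the
entries of the $a_j$ with index $i>\rho$ vanish. The second component then
yields $t_i(\theta)=0$ for $i>\rho$. Thus $t_i=0$ for $i>\rho$.

\underline{\em Step 3:} Apply Lemma~\ref{lem:cert}(a) to $q^2\kappa^k\Phi$,
where $q\in\F[\theta]\setminus\{0\}$ and $k$ are chosen so that this matrix has
entries in $\Pc$. We obtain
\[
\textstyle\Phi=\sum_jc_j\hat w_j^\sim\hat w_j,\qquad
\hat w_j\in K(s)^{1\times m}.
\]
The rows of $\Phi$ lie in the $K(s)$-span of the $\hat w_j$. So some nonzero
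$f\in K[s]$ satisfies $f\ell_i\in\sum_jK[s]\hat w_j$ for all $i\le\rho$. Let
$\nu=\deg f+1$ and factor $f=f_1f_2$, where $f_1$ divides $(h^\sim)^{\nu-1}$
and $f_2$ is coprime to $h^\sim$. Put
\[
\textstyle w_j=(h/h^\sim)^\nu\hat w_j,\qquad
\Fr'=\Fr+\sum_jK[s]w_j,\qquad \M'=\Fr'\oplus\To .
\]
The factor $h/h^\sim$ is all-pass, so $\Phi=\sum_jc_jw_j^\sim w_j$. For
$i\le\rho$ we have $(h/h^\sim)^\nu f\ell_i\in\Fr'$. Multiplying by the
polynomial $(h^\sim)^{\nu-1}/f_1$, we see that
\[
p\,\ell_i=h^\sim\ell_i'\quad\text{for some }\ell_i'\in\Fr',
\qquad\text{where }p=h^\nu f_2 .
\]

\underline{\em Step 4:} We now compute in $\Sym^2\M'$. Both $p^\sim$ and
$h^\sim$ are coprime to $h$, so they act bijectively on $\To$. Writing
$t_i=p^\sim t_i'$, we get for $i\le\rho$
\[
\ell_it_i\equiv(p\ell_i)t_i'=(h^\sim\ell_i')t_i'\equiv\ell_i'(ht_i')=0 .
\]
Hence $\psi_2\equiv0$. Likewise $(h^\sim t)t'\equiv t(ht')=0$ for $t,t'\in\To$,
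so $\psi_3\equiv0$. Finally, $\psi_1\equiv\sum_jc_jw_j^2$ by \eqref{eq:symbol}.
Thus \eqref{eq:hidden} holds for some $P$.

The quotient $\M'/\M=\Fr'/\Fr$ is a torsion module generated by the $w_j$.
Lemma~\ref{lem:elim}(a) gives $S\in\Sym^2\M$ such that $\psi-\partial S$ is a
dissipation form. By Lemma~\ref{lem:state}(b), $S=x^\top Qx$.
\end{proof}

For passive systems the assumption on the torsion can be met by passing to the
external behavior. This gives the answer to (Q1).

\begin{theorem}\label{thm:main}
Let $\Theta$ be basic and let $\Sigma$ have entries in $K$. Assume that
$\Sigma(\theta)$ is regular and satisfies {\rm(Pa)} for almost all
$\theta\in\Theta$. Then there are $Y=Y^\top\in K^{n\times n}$ and matrices
$\hat E=\hat E^\top$, $J=-J^\top$, $R=R^\top$, $\hat B$ over $\F[\theta]$, with
at most $n+2m$ rows, such that the following holds for almost all
$\theta\in\Theta$.
\begin{itemize}
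\item[\rm(a)] $\frac12x^\top E^\top YEx$ is a storage function of
$\Sigma(\theta)$.
\item[\rm(b)] $\hat E\ge0$ and $R\ge0$, and the pH system
\[
\tfrac d{dt}\hat E\hat x=(J-R)\hat x+\hat Bu,\qquad y=\hat B^\top\hat x
\]
is regular and has the same smooth trajectories $(u,y)$ as $\Sigma(\theta)$.
\end{itemize}
The degrees of $Y,\hat E,J,R,\hat B$ are bounded by a computable function of
$n,m,d,r,\delta$.
\end{theorem}

\begin{proof}
\underline{\em Step 1:} We construct a standard system with input $a=u+y$. For
almost all $\theta\in\Theta$ the transfer function $Z$ is positive real
\cite[Corollary~2.7]{CGH}, so $\|(I+Z(s))^{-1}\|\le1$ in the right half-plane.
Therefore $I+Z$ has a proper inverse over $K(s)$. The entries of $a$ thus form
a basis of $K(s)\otimes_{K[s]}\M$, in which $u$ and $y$ have proper
coordinates.

Let $\M_e\subseteq\M$ be the submodule generated by $u$ and $y$, and let
$\M_a$ be the free submodule generated by $a$. Let $\X_e$ consist of the
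elements of $\M_e$ with strictly proper coordinates. Subtracting polynomial
parts gives $\M_e=\X_e\oplus\M_a$. The module $\M_e/\M_a$ is a finitely
generated torsion module, so $\X_e$ has a finite $K$-basis $z$. By properness,
\begin{equation}\label{eq:scat}
sz=A_ez+B_ea,\qquad y=C_ez+D_ea,\qquad u=a-y
\end{equation}
with matrices over $K$, and $\M_e$ is the module of this standard system. Since
$y$ generates $\M_e/\M_a$, the pair $(C_e,A_e)$ is observable.

\underline{\em Step 2:} Let $\psi=2u^\top y$, a quadratic form in $(z,a)$. For
almost all $\theta\in\Theta$ we apply Lemma~\ref{lem:elim}(b) to a storage
function of $\Sigma(\theta)$ and the inclusion
$\M_e(\theta)\subseteq\M(\theta)$. Together with Lemma~\ref{lem:state}(b), this
shows that the inequality \eqref{eq:gkyp} for \eqref{eq:scat} and $\psi$ has a
solution $Q\ge0$. Its upper left block reads
\begin{equation}\label{eq:lyap}
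A_e^\top Q+QA_e\le-2C_e^\top C_e .
\end{equation}
By observability, $A_e(\theta)$ is Hurwitz. So $h=\det(sI-A_e)$ is coprime to
$h^\sim$. It annihilates the torsion submodule of $\M_e$, because this
submodule embeds into $\M_e/\M_a$.

\underline{\em Step 3:} Proposition~\ref{prop:core} gives $S=z^\top Q_ez$ over
$K$ such that $\psi-\partial S$ is a dissipation form. For almost all
$\theta\in\Theta$ the matrix $Q_e(\theta)$ satisfies \eqref{eq:lyap}, and hence
$Q_e(\theta)>0$. Lemma~\ref{lem:state}(b), applied in $\M$, gives
$S\in\Sym^2\X$. That is, $S=(Ex)^\top Y(Ex)$ for some $Y=Y^\top$, which proves
(a). As $Q_e$ is invertible, we also get $\X_e\subseteq\X$, so $\dim\X_e\le n$.

\underline{\em Step 4:} Abbreviate $\eta=C_ez+D_ea$ and consider the descriptor
system
\[
\tfrac d{dt}Q_ez=Q_e(A_ez+B_ea),\quad 0=\lambda-\eta,\quad
0=2\eta-a-\lambda+u,\quad y=\lambda
\]
with state $(z,a,\lambda)$. It has the form $(E_0,A_0,B_0,B_0^\top,0)$ with
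$E_0=\diag(Q_e,0,0)$. Step~3 gives
$z^\top Q_e(A_ez+B_ea)\le(a-\eta)^\top\eta$. Hence the quadratic form of $A_0$
is at most
\[
(a-\eta)^\top\eta+a^\top(\lambda-\eta)+\lambda^\top(2\eta-a-\lambda)
=-\|\lambda-\eta\|^2\le0 .
\]
The system is regular: over $K(s)$, the equations with $u=0$ give
$(I+Z)^{-1}a=0$, and so $(z,a,\lambda)=0$.

Its equations are equivalent to \eqref{eq:scat}. The $\R[s]$-module
$C^\infty(\R)$ is divisible, so every homomorphism
$\M_e(\theta)\to C^\infty(\R)$ extends to $\M(\theta)$. Hence the trajectories
$(u,y)$ are those of $\Sigma(\theta)$. Finally, let $q$ be a common denominator
of $E_0$ and $A_0$. Rescaling the state and the equations by $q$ gives
$\hat E=q^2E_0$, $J-R=q^2A_0$ and $\hat B=qB_0$. This proves (b).

Lemma~\ref{lem:cert} was used once, and all other steps over $K$ are of the
kind described before Lemma~\ref{lem:state}. This gives the degree bound.
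\end{proof}

\begin{corollary}\label{cor:field}
\begin{itemize}
\item[\rm(a)] A regular passive descriptor system with entries in a subfield
$\F\subseteq\R$ has a storage function and a pH realization with coefficients
in $\F$.
\item[\rm(b)] Let $\Theta$ be basic and let $Z\in\F(\theta,s)^{m\times m}$ be
positive real for almost all $\theta\in\Theta$. Then a family with entries in
$\F[\theta]$ is a pH realization of $Z$ for almost all $\theta\in\Theta$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is the case $d=0$. For (b), choose a behaviorally controllable
descriptor realization of $Z$ over $K$. It is passive for almost all
$\theta\in\Theta$ by \cite[Corollary~2.7]{CGH}, so Theorem~\ref{thm:main}
applies.
\end{proof}

The following example shows that regularity is needed, even for $d=0$.

\begin{example}\label{ex:singular}
Let $\theta\in\R$, $\mu=\sqrt{\theta^2+2}$, $\Lambda=\diag(1,2)$ and
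$Q_0=\left[\begin{smallmatrix}\theta&2\\2&-2\theta\end{smallmatrix}\right]$.
The system
\[
\dot x=u_1,\quad 0=x-u_2,\quad y_1=\tfrac12u_1-Q_0x,\quad
y_2=\tfrac12\mu^2\Lambda^2x
\]
with $x,u_i,y_i\in\R^2$ is polynomial in $\theta$, and its pencil is not
square. For symmetric $Q$, the function $\frac12x^\top Qx$ is a storage
function if and only if $Q\ge0$ and $(Q+Q_0)^2\le\mu^2\Lambda^2$. One solution
is $Q_*=\mu\Lambda-Q_0$. Its kernel is spanned by $v=(2,\mu-\theta)^\top$.

For any solution $Q$, the matrix $V=Q_*-Q$ satisfies
$H:=\mu(\Lambda V+V\Lambda)-V^2\ge0$. This implies $V\ge0$, and
$v^\top Vv=-v^\top Qv\le0$ then gives $Vv=0$. Hence $v^\top Hv=0$, so
$0=Hv=\mu V\Lambda v$. As $v$ and $\Lambda v$ are independent, $V=0$. So $Q_*$
is the only solution. It is not rational in $\theta$, and it has irrational
entries at $\theta=0$.
\end{example}

\section{When can poles be avoided?}\label{sec:Q2}

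We consider strict inequalities of the form
\begin{equation}\label{eq:strict}
\Pi(\theta)-F(\theta)^\top QG(\theta)-G(\theta)^\top QF(\theta)>0,
\qquad Q=Q^\top,
\end{equation}
with $\Pi=\Pi^\top\in\F[\theta]^{l\times l}$ and
$F,G\in\F[\theta]^{n\times l}$. The choice $F=[I,0]$, $G=[A,B]$ gives the
strict version of \eqref{eq:gkyp}, which includes the positive real and the
bounded real inequality. The choice $F=\frac12[A+I,B]$, $G=[A-I,B]$ gives the
discrete-time inequality. No rank condition on $F$ or $G$ is imposed.

\begin{theorem}\label{thm:strict}
Let $\Theta$ be basic and let \eqref{eq:strict} be solvable for every
$\theta\in\Theta$. Then there are $X=X^\top\in\F[\theta]^{n\times n}$ and
$q\in\F[\theta]$ such that, for every $\theta\in\Theta$, we have $q(\theta)>0$
and $Q=X(\theta)/q(\theta)$ solves \eqref{eq:strict}. The degrees of $X$ and
$q$ are bounded by a computable function of $n,l,d,r,\delta$.
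\end{theorem}

\begin{proof}
\underline{\em Step 1:} We move the margin into a constant factor. For
$\gamma>0$, $\xi,v\in\R^n$ and $w\in\R^l$ let
\begin{equation}\label{eq:Psi}
\Psi(\xi,v,w)=\gamma\,w^\top\Pi w
+\gamma^2\bigl(\|\xi-Fw\|^2+\|v-Gw\|^2\bigr)-\|w\|^2 .
\end{equation}
Call $(\theta,\gamma)$ admissible if some symmetric $Q$ satisfies
\begin{equation}\label{eq:adm}
\Psi(\xi,v,w)-2\xi^\top Qv>\|\xi\|^2+\|v\|^2+\|w\|^2
\quad\text{for all }(\xi,v,w)\ne0 .
\end{equation}
Admissibility is an open condition. Division by $\gamma$ shows that it is
preserved when $\gamma$ increases. By Finsler's lemma, each $\theta\in\Theta$
is admissible with some $\gamma$. By compactness,
\[
\Gamma(t)=\inf\{\gamma>0\mid(\theta,\gamma)\text{ is admissible for all }
\theta\in\Theta\text{ with }\|\theta\|\le t\}
\]
is therefore finite, and it is nondecreasing in $t$.

By quantifier elimination, the graph of $\Gamma$ lies in an algebraic curve
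whose degree has a computable bound $\nu=\nu(n,l,d,r,\delta)$. Hence
$\Gamma(t)=O(t^\nu)$ \cite[Proposition~2.6.1]{BCR}. We fix
$\gamma=c(1+\|\theta\|^2)^\nu$ with an integer $c$ so large that
$(\theta,\gamma)$ is admissible for all $\theta\in\Theta$.

\underline{\em Step 2:} By \eqref{eq:adm}, the $w$-block of $\Psi$ exceeds $I$.
So its determinant $\beta$ is at least $1$ on $\Theta$. The quadratic form
$\Psi_1(\xi,v)=\beta\min_w\Psi(\xi,v,w)$ has coefficients in $\F[\theta]$. We
identify it with its matrix and put
\[
\Phi(s)=\begin{bmatrix}I&-sI\end{bmatrix}\Psi_1
\begin{bmatrix}I\\sI\end{bmatrix}.
\]
The form $2\xi^\top Qv$ contributes nothing to such an expression. Hence
\eqref{eq:adm} gives $\kappa\Phi>I$ on $\Theta\times(i\R\cup\{\infty\})$. By
Lemma~\ref{lem:cert}(c), $\sigma^2\kappa\Phi=I+\sum_jc_jw_j^\sim w_j$.

Choose $k\ge1$ such that $p=(1-s^2)^k\sigma$ and all $(1-s^2)^kw_j$ are
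polynomials in $s$, and put $N_j=(1+s)(1-s^2)^kw_j$. Then
\begin{equation}\label{eq:gram}
p^\sim p\,\Phi=\sum_{i=0}^{2k+1}\binom{2k+1}{i}(s^i)^\sim s^iI
+\sum_jc_jN_j^\sim N_j .
\end{equation}
Here $\deg_sN_j\le2k+1$ and $\deg_sp=2k$. The leading coefficient
$\pm\sigma(\theta,\infty)$ of $p$ has no zero on $\Theta$.

\underline{\em Step 3:} Let $\ell$ be a vector of $n$ free generators and put
$\xi=p\ell$ and $v=s\xi$. For every $\theta\in\Theta$, the form
\[
\Delta=\sum_{i=0}^{2k+1}\binom{2k+1}{i}(s^i\ell)^\top(s^i\ell)
+\sum_jc_j(N_j\ell)^2
\]
is positive definite in $(\ell,\dots,s^{2k+1}\ell)$. By \eqref{eq:gram} and
\eqref{eq:symbol}, $\Psi_1(\xi,v)-\Delta=\partial P$. Since $P$ arises from a
division by $\zeta+\eta$, it is a form in $(\ell,\dots,s^{2k}\ell)$ with
coefficients in $\F[\theta]$.

Put $z=(\ell,\dots,s^{2k-1}\ell)$. We may use $(z,\xi,v)$ as coordinates, and
then $sz=A_0z+B_0\xi$. This change of coordinates only requires divisions by
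the leading coefficient of $p$. Our identity becomes
\[
\Psi_1(\xi,v)-2\begin{bmatrix}z\\\xi\end{bmatrix}^\top
\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix}
\begin{bmatrix}A_0z+B_0\xi\\v\end{bmatrix}=\Delta .
\]

\underline{\em Step 4:} Setting $\xi=v=0$ gives $z^\top P_{11}A_0z<0$ for
$z\ne0$. So $P_{11}$ is invertible at every $\theta\in\Theta$. Setting
$z=-P_{11}^{-1}P_{12}\xi$ gives
\[
\Psi_1(\xi,v)\ge2\xi^\top Q_1v,\qquad Q_1=P_{22}-P_{21}P_{11}^{-1}P_{12}.
\]
Now take $\xi=Fw$, $v=Gw$ and $Q=Q_1/(\beta\gamma)$. By \eqref{eq:Psi},
\[
w^\top\Pi w-2(Fw)^\top Q(Gw)\ge\|w\|^2/\gamma .
\]
So $Q$ solves \eqref{eq:strict} on all of $\Theta$. It has a denominator
without zeros on $\Theta$, and we let $q$ be the square of this denominator.
All sizes and degrees are bounded in terms of $n,l,d,r,\delta$, since the
constant $c$ does not affect them.
\end{proof}

\begin{corollary}\label{cor:strict}
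Let $\Theta$ be basic and let $\Sigma=(I,A,B,C,D)$ have entries in
$\F[\theta]$. Assume that {\rm(SPa)} holds for all $\theta\in\Theta$, or that
{\rm(SPa$_0$)} does. Then this condition holds on all of $\Theta$ with
$Q=X/q$, where $q>0$ on $\Theta$ and the degrees of $X$ and $q$ are bounded by
a computable function of $n,m,d,r,\delta$. The polynomial family
\[
(qX,\ qXA,\ XB,\ qC,\ D)
\]
satisfies {\rm(pH)} with $Q=I$ and is equivalent to $\Sigma(\theta)$ for every
$\theta\in\Theta$.
\end{corollary}

\begin{proof}
Under (SPa), Theorem~\ref{thm:strict} applies directly. Under (SPa$_0$) we have
$CB=(CB)^\top>0$. Put $Q_0=C^\top(CB)^{-1}C$ and $V=I-B(B^\top B)^{-1}B^\top$.
The symmetric solutions of $QB=C^\top$ are the matrices $Q_0+VYV$ with
$Y=Y^\top$. So $A^\top Q+QA<0$ is an inequality \eqref{eq:strict} for $Y$ with
$\Pi=-A^\top Q_0-Q_0A$, $F=V$ and $G=VA$. Its denominators are positive on
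$\Theta$ and can be cleared.

In both cases $A(\theta)$ is Hurwitz, so the solution is positive definite.
Substitute $x=q\hat x$ and multiply the state equation by $X$. This gives the
stated family. For it, $-(M+M^\top)$ is congruent to the matrix in
\eqref{eq:kyp}.
\end{proof}

The denominator $q$ is essential for the degree bound.

\begin{example}\label{ex:poly}
For $\varepsilon>0$ and $\theta\in[-1,1]$, the system
$\dot x=-\varepsilon x+(2+\theta)u$, $y=x+\varepsilon u$ satisfies (SPa) with
$Q=1/(2+\theta)$. Every solution of \eqref{eq:kyp} fulfills
$(1-(2+\theta)Q)^2\le4\varepsilon^2Q$. So all solutions tend uniformly to
$1/(2+\theta)$ as $\varepsilon\to0$, and the least degree of a polynomial
solution tends to infinity.
\end{example}

For one parameter the bounds become much smaller. Hilbert \cite{Hil} showed
that a nonnegative ternary form of degree $e\ge4$ becomes a sum of squares
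after multiplication by a suitable nonzero nonnegative form of degree $e-4$. By
iteration, every nonnegative $f\in\R[t,\omega]$ satisfies
\begin{equation}\label{eq:hilbert}
\textstyle q^2f=\sum_jp_j^2\quad\text{with polynomials $p_j$ and $q\ne0$,
where }\deg q\le(\deg f)^2 .
\end{equation}

\begin{proposition}\label{prop:one}
Let $\F=\R$ and $\Theta=[-1,1]$.
\begin{itemize}
\item[\rm(a)] Let $A,B,\Pi$ be polynomial. Assume that for every
$\theta\in\Theta$ the pair $(A,B)$ is controllable and \eqref{eq:gkyp} has a
symmetric solution. Then \eqref{eq:gkyp} has a symmetric rational solution
without poles on $\Theta$, whose degree is bounded by a polynomial in
$n,m,\delta$.
\item[\rm(b)] In Theorem~\ref{thm:strict} the degrees can be bounded by a
polynomial in $n,l,\delta$.
\end{itemize}
\end{proposition}

\begin{proof}
\underline{\em Step 1:} For (a), substitute $\theta=(1-t^2)/(1+t^2)$ and work
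over $K=\R(t)$ with parameter set $\R$. If $Q(t)$ is a solution, then so is
$\frac12(Q(t)+Q(-t))$, which is rational in $\theta$. We follow the proof of
Proposition~\ref{prop:core} with $\To=0$ and $h=1$. No basis of $\M$ is needed.
We identify $\M$ with the module generated by the rows of $(sI-A)^{-1}B$ and of
$I_m$. Below, ``small'' means bounded by a polynomial in $n,m,\delta$.

\underline{\em Step 2:} In the proof of Lemma~\ref{lem:cert}(a) we treat the
scalars $e_i$ by \eqref{eq:hilbert}, after setting $s=i\omega$ and clearing
denominators. Replacing $q$ by $q(t,\omega)q(t,-\omega)$, we may assume that
$q$ is even in $\omega$. Write $p_j=a_j(\omega^2)+\omega b_j(\omega^2)$. The
even part of $p_j^2$ equals $w^\sim w$ with $w=a_j(-s^2)+sb_j(-s^2)$. So taking
even parts in \eqref{eq:hilbert} gives certificates of the required form and of
small degree.

Consequently $\Phi=\sum_jw_j^\sim w_j$, where the $w_j$ and $(sI-A)^{-1}B$ have
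a common denominator, and this denominator and all numerators have small degree
in $(t,s)$. Division by $\zeta+\eta$ yields $P$ as a matrix of small size and
small degree.

\underline{\em Step 3:} By Lemmas~\ref{lem:elim} and~\ref{lem:state},
$P=x^\top Qx+P_2$, where $P_2\in\Sym^2\mathcal Z$ and
$\mathcal Z\cap\X=\{0\}$. Complete the entries of $x$ to a basis, using rows
with monomial numerators over the common denominator, and partition $P$
accordingly. Then $Q=P_{11}-P_{12}P_{22}^-P_{21}$ for every generalized inverse
$P_{22}^-$. We take the one given by a maximal invertible principal submatrix.
By Cramer's rule, $Q$ has small degree.

\underline{\em Step 4:} By controllability we can steer $0$ to $x_0$ and $x_0$
to $0$ in unit time, with inputs that depend continuously on $(\theta,x_0)$.
Integrating the dissipation inequality along these trajectories bounds
$x_0^\top Qx_0$ from both sides. So the solutions of \eqref{eq:gkyp} are
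bounded uniformly on $\Theta$. Hence $Q$ has no poles on $\Theta$, and it
solves \eqref{eq:gkyp} everywhere by continuity. This proves (a).

\underline{\em Step 5:} For (b), take $\gamma$ constant in \eqref{eq:Psi},
which is possible since $\Theta$ is compact. Apply (a) to the system
$\dot\xi=v$ with input $(v,w)$ and supply rate $\Psi$. If $Q_1$ is the
resulting solution, then $Q_1/\gamma$ solves \eqref{eq:strict}.
\end{proof}

\section{Which parameter sets admit rational storage functions?}
\label{sec:Q3}

In this section $\F=\R$. A \emph{rational storage function} is one as in
Theorem~\ref{thm:main}(a), that is, it is valid for almost all
$\theta\in\Theta$. A semialgebraic set is \emph{generically basic} if it agrees
with a basic set outside the zero set of a nonzero polynomial.

We use the following families. Let $f(\theta,\omega)$ be a polynomial that is
even and monic of degree $2n$ in $\omega$. There is a unique polynomial
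$p(\theta,s)$ of degree at most $n$ in $s$ with
\[
\operatorname{Re}\bigl[p(\theta,i\omega)(1-i\omega)^n\bigr]=f(\theta,\omega).
\]
Indeed, the linear map $p\mapsto f$ acts between spaces of dimension $n+1$. It
is injective, because a stable proper function whose real part vanishes on
$i\R$ is zero. Let $\Sigma_f$ be the standard system
\[
u=(1+\tfrac d{dt})^n\ell,\qquad y=p(\theta,\tfrac d{dt})\ell,\qquad
x=(\ell,\dots,\ell^{(n-1)}).
\]
It is controllable, $A$ is Hurwitz, and
$\operatorname{Re}Z(i\omega)=f(\theta,\omega)/(1+\omega^2)^n$. By the KYP lemma
\cite{Ran}, solvability of \eqref{eq:kyp} with symmetric $Q$, the property (Pa)
and the condition $f(\theta,\cdot)\ge0$ are equivalent. If they hold, then
adding $\varepsilon u$ to the output gives (SPa) for every $\varepsilon>0$.

\begin{theorem}\label{thm:converse}
Let $\Theta\subseteq\R^d$ be a nonempty semialgebraic set that is the closure
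of its interior. Then the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Theta$ is generically basic.
\item[\rm(b)] Every polynomial family that is regular and satisfies {\rm(Pa)}
on $\Theta$ has a rational storage function.
\item[\rm(c)] For all $n,m,\delta$ there is $N$ such that every polynomial
family of size $n,m$ and degree at most $\delta$ that satisfies {\rm(SPa)} on
$\Theta$ has a rational storage function of degree at most $N$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, (a) implies (b) and (c). For the converses we may
assume $\Theta\ne\R^d$.

\underline{\em Step 1:} We construct a family whose set of passive parameters
is essentially $\Theta$. This is a variant of Motzkin's description of
semialgebraic sets as projections of hypersurfaces \cite{Mot}. Let $\Theta$ be
defined by the signs of nonzero polynomials $h_1,\dots,h_k$. For
$e\in\{\pm1\}^k$, the cell $U_e=\{e_1h_1>0,\dots,e_kh_k>0\}$ is contained in
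$\Theta$ or disjoint from it. Fix a point $\theta_0$ where no $h_i$ vanishes,
and put $b_i=3^i|h_i(\theta_0)|^{-1/2}$. Then
\[
\varphi_e(\theta,\omega)=\prod_{\eta\in\{\pm1\}^k}
\Bigl(\omega-\sum_{i=1}^k\eta_ib_i\sqrt{e_ih_i(\theta)}\Bigr)
\]
is a real polynomial that is even and monic in $\omega$.

For nonempty $I\subseteq\{1,\dots,k\}$, the product of the sums
$\sum_{i\in I}\pm b_i\sqrt{e_ih_i}$ over all choices of signs is a polynomial
in $\theta$ that is nonzero at $\theta_0$. So for almost all $\theta\in\R^d$,
none of these sums vanishes. Consider such a $\theta$. If $\theta\in U_e$, then
the roots of $\varphi_e$ are real and simple. Otherwise no root is real,
because the terms with $e_ih_i<0$ give a nonzero imaginary part.

Let $f$ be the product of the $\varphi_e$ with $U_e\not\subseteq\Theta$. For
almost all $\theta\in\R^d$ we then have
\begin{equation}\label{eq:passive-set}
f(\theta,\cdot)\ge0\quad\Longleftrightarrow\quad\theta\in\Theta .
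\end{equation}
By continuity, $\Sigma_f$ is passive on all of $\Theta$.

\underline{\em Step 2:} Suppose that $\Sigma_f$ has a rational storage function
with matrix $X/q$. We may assume that $q$ is a square. Let $H(\theta)$ be $q$
times the matrix in \eqref{eq:kyp}. The set $\Theta'=\{H\ge0\}$ is described by
the nonnegativity of the principal minors of $H$, and it contains $\Theta$ by
continuity. So it is basic. If $\theta\in\Theta'$ and $q(\theta)\ne0$, then
$f(\theta,\cdot)\ge0$. By \eqref{eq:passive-set}, almost all points of
$\Theta'$ lie in $\Theta$. Thus (b) implies (a).

\underline{\em Step 3:} Assume (c) and add $\varepsilon u$ to the output of
$\Sigma_f$, where $0<\varepsilon\le1$. We obtain solutions
$X_\varepsilon/q_\varepsilon$ of uniformly bounded degree, and we may take the
$q_\varepsilon$ to be squares. After multiplication by $q_\varepsilon$, the KYP
inequality holds on all of $\Theta$. As in Step~4 of the proof of
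Proposition~\ref{prop:one}, we have
$\|X_\varepsilon(\theta)\|\le c(\theta)q_\varepsilon(\theta)$ on $\Theta$, with
a continuous function $c$ that does not depend on $\varepsilon$.

Normalize the coefficient vector of $(X_\varepsilon,q_\varepsilon)$ and take a
limit point $(X,q)\ne0$ as $\varepsilon\to0$. The estimate shows that $q\ne0$.
So $X/q$ gives a rational storage function of $\Sigma_f$, and Step~2
yields~(a).
\end{proof}

The obstruction already occurs with two states and one port.

\begin{example}\label{ex:L}
Let $f=(\omega^2+\theta_1+\theta_2)^2-4\theta_1\theta_2$. Then
$\Sigma_f(\theta)$ is passive if and only if $\max(\theta_1,\theta_2)\ge0$. By
Theorem~\ref{thm:main}, it has a rational storage function on each of the
rectangles $[0,1]\times[-1,1]$ and $[-1,1]\times[0,1]$. It has none on their
union.

Otherwise, form $H$ and $q$ as in Step~2 above. For large $k$ and small $t>0$,
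the signs of a nonzero polynomial at the four points $(\pm t^k,\pm t)$ are
those of a single one of its terms. A term that is positive at three of these
points is positive at the fourth. Applied to $q$ and the nonzero principal
minors of $H$, this shows that $\Sigma_f$ is passive at $(-t^k,-t)$, which is a
contradiction.
\end{example}

Finally, for $d\ge2$ the exceptional set in Theorem~\ref{thm:main} cannot be
avoided, even for controllable standard systems on a box.

\begin{example}\label{ex:motzkin}
Take the Motzkin polynomial
$f=\omega^6-3\theta_1^2\theta_2^2\omega^2+\theta_1^2\theta_2^2\|\theta\|^2$,
which is nonnegative. Suppose that $\Sigma_f$ has a storage function that is
$C^2$ in $\theta$ near $0$. Write
$uy-\frac d{dt}\mathcal S=\sum_{j,k=0}^3H_{jk}\ell^{(j)}\ell^{(k)}$ with
$H=H^\top\ge0$. Comparing symbols gives
\[
H_{00}=\theta_1^2\theta_2^2\|\theta\|^2,\quad
H_{11}-2H_{02}=-3\theta_1^2\theta_2^2,\quad H_{22}=2H_{13},\quad H_{33}=1 .
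\]
Put $\chi=H_{13}\ge0$. From $\chi^2\le H_{11}$ and $H_{02}^2\le2\chi H_{00}$ we
get
\[
\chi^2+3\theta_1^2\theta_2^2\le2|\theta_1\theta_2|\,\|\theta\|\sqrt{2\chi}.
\]
Hence $\chi$ vanishes on both axes, and $\chi(t,t)\ge9t^2/16$. But a
nonnegative $C^2$ function that vanishes on both axes has zero gradient and
zero Hessian at the origin. This is a contradiction.
\end{example}

\section{Conclusion}

On a basic parameter set, pointwise passivity of a regular rational family
implies the existence of a rational storage function and of a polynomial pH
realization, both valid outside a proper algebraic subset. For strict KYP
inequalities with polynomial data there is no exceptional set. The degrees do
not depend on the passivity margin, and Theorem~\ref{thm:converse} shows that
the condition on the parameter set is essentially necessary.

Several questions remain open. Outside the cases of
Proposition~\ref{prop:one}, our bounds inherit the size of the effective
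Positivstellensatz and are far too large for computation. It would be valuable
to know whether they are polynomial for each fixed $d$. We also do not know
when a rational storage function can be chosen continuous across the
exceptional set. Lastly, Theorem~\ref{thm:main} constructs a new pH
realization. It does not say whether a family of descriptor systems that
satisfies (KYP) or (pH) pointwise, in its given coordinates, does so with a
rational $Q$.

\begin{thebibliography}{99}
\small
\bibitem{Bli} P.-A. Bliman. An existence result for polynomial solutions of
parameter-dependent LMIs. \emph{Systems Control Lett.} 51 (2004), 165--169.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.

\bibitem{Cas} J. W. S. Cassels. On the representation of rational functions as
sums of squares. \emph{Acta Arith.} 9 (1964), 79--82.

\bibitem{CGH} K. Cherifi, H. Gernandt and D. Hinsen. The difference between
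port-Hamiltonian, passive and positive real descriptor systems.
arXiv:2204.04990.

\bibitem{ChuM} D. Chu and V. Mehrmann. Port-Hamiltonian realizations of
positive real descriptor systems. arXiv:2408.14115.

\bibitem{Cim} J. Cimpri\v{c}. Real algebraic geometry for matrices over
commutative rings. \emph{J. Algebra} 359 (2012), 89--103.

\bibitem{Hil} D. Hilbert. \"Uber tern\"are definite Formen. \emph{Acta Math.}
17 (1893), 169--197.

\bibitem{HilN} C. J. Hillar and J. Nie. An elementary and constructive solution
to Hilbert's 17th problem for matrices. \emph{Proc. Amer. Math. Soc.} 136
(2008), 73--76.

\bibitem{Hug} T. H. Hughes. A theory of passive linear systems with no
assumptions. \emph{Automatica} 86 (2017), 87--97.

\bibitem{Kog} T. Koga. Synthesis of finite passive $n$-ports with prescribed
positive real matrices of several variables. \emph{IEEE Trans. Circuit Theory}
15 (1968), 2--23.

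\bibitem{LPR} H. Lombardi, D. Perrucci and M.-F. Roy. An elementary recursive
bound for effective Positivstellensatz and Hilbert's 17th problem. \emph{Mem.
Amer. Math. Soc.} 263 (2020), no.~1277.

\bibitem{Mot} T. S. Motzkin. The real solution set of a system of algebraic
inequalities is the projection of a hypersurface in one more dimension. In
\emph{Inequalities II}, Academic Press, 1970, 251--254.

\bibitem{PilW} H. K. Pillai and J. C. Willems. Lossless and dissipative
distributed systems. \emph{SIAM J. Control Optim.} 40 (2002), 1406--1430.

\bibitem{Ran} A. Rantzer. On the Kalman--Yakubovich--Popov lemma.
\emph{Systems Control Lett.} 28 (1996), 7--10.

\bibitem{Schei} C. Scheiderer. Sums of squares of polynomials with rational
coefficients. \emph{J. Eur. Math. Soc.} 18 (2016), 1495--1513.

\bibitem{Sche} C. W. Scherer. LMI relaxations in robust control. \emph{Eur. J.
Control} 12 (2006), 3--29.

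\bibitem{SchS} P. Schwerdtner and M. Schaller. Structured optimization-based
model order reduction for parametric systems. arXiv:2209.05101.

\bibitem{Ste} G. Stengle. A Nullstellensatz and a Positivstellensatz in
semialgebraic geometry. \emph{Math. Ann.} 207 (1974), 87--97.

\bibitem{Tig} J.-P. Tignol. A Cassels--Pfister theorem for involutions on
central simple algebras. \emph{J. Algebra} 181 (1996), 857--875.

\bibitem{TreW} H. L. Trentelman and J. C. Willems. Every storage function is a
state function. \emph{Systems Control Lett.} 32 (1997), 249--259.

\bibitem{Wil} J. C. Willems. Hidden variables in dissipative systems. In
\emph{Proc. 43rd IEEE Conference on Decision and Control}, 2004.

\bibitem{WilT} J. C. Willems and H. L. Trentelman. On quadratic differential
forms. \emph{SIAM J. Control Optim.} 36 (1998), 1703--1749.

\bibitem{ZTI} X. Zhang, P. Tsiotras and T. Iwasaki. Lyapunov-based exact
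stability analysis and synthesis for linear single-parameter dependent systems.
\emph{Internat. J. Control} 83 (2010), 1823--1838.
\end{thebibliography}

\end{document}
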